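\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{A sharp last-iterate rate for three-operator splitting\\ on nonconvex semialgebraic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Davis--Yin splitting (DYS) minimizes a sum $F+G+H$ in which $F$ and $H$ have Lipschitz gradients. Suppose that the step size is below an explicit threshold and that the iterates converge to a point $y^*$ where the objective has Kurdyka--\L ojasiewicz exponent $\theta\in(\frac12,1)$. The analysis of Bian and Zhang then bounds the stationarity residual by $O(t^{-1/(4\theta-2)})$, although most iterates satisfy the much better bound $O(t^{-\theta/(2\theta-1)})$. We show that the weaker exponent is optimal, even for semialgebraic data, and we determine when it is attained. Fix such a step size, a rational $\theta$, and semialgebraic $F$ and $H$ of class $C^2$ near $y^*$. If the two Hessians at $y^*$ do not commute, we construct a semialgebraic $G$ for which, from an open set of initial points, DYS spirals into the unique minimizer and attains the bound on every late turn. If they commute, the residual is $o(t^{-1/(4\theta-2)})$ for every semialgebraic $G$. The same improvement holds for Douglas--Rachford and forward-backward splitting on semialgebraic problems, without second derivatives. In this class, the worst case therefore needs all three operators.
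\end{abstract}

\section{Introduction}
Many models for recovering sparse signals or low rank matrices combine a data term with two regularization terms. They lead to the problem
\begin{equation}\label{model}
\min_{y\in\R^n}\ \Phi(y):=F(y)+G(y)+H(y),
\end{equation}
where we take $F$ and $H$ smooth and allow all three functions to be nonconvex. In the matrix completion model of \cite{BZ}, for instance, $F$ is a least squares loss, $G$ is the indicator function of a rank constraint and $H$ is a ridge penalty. The three-operator splitting of Davis and Yin \cite{DY}, recalled in Algorithm~\ref{alg}, treats the three terms separately. We study how fast it reduces the residual
\[
R_t:=\dist\big(0,\nabla F(z^t)+\partial G(z^t)+\nabla H(z^t)\big).
\]

Rates for nonconvex problems are usually expressed through a Kurdyka--\L ojasiewicz (KL) exponent $\theta$, and we consider the sublinear range $\frac12<\theta<1$. In \cite{AB}, Attouch and Bolte obtained the rate $O(t^{-(1-\theta)/(2\theta-1)})$ for proximal iterates. In \cite{FGP}, Frankel, Garrigos and Peypouquet obtained $O(t^{-1/(2\theta-1)})$ for the values of general descent methods. The function $|y|^{1/(1-\theta)}$ shows that both are sharp. In \cite[Theorem~3]{LP}, Li and Pong proved
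\begin{equation}\label{known}
R_t=O\big(t^{-\frac1{4\theta-2}}\big)
\end{equation}
for Douglas--Rachford splitting (DRS) on semialgebraic problems. In \cite{BZ}, Bian and Zhang found a decreasing energy function for nonconvex DYS and extended \eqref{known} to that method. Larger step sizes and a fourth term were later treated by Dao, Pham and Tung \cite{DPT} and by Alcantara, Lee and Takeda \cite{ALT}. We know of no semialgebraic example in the literature that attains \eqref{known}.

There are good reasons to expect that none exists. The proof of \eqref{known} bounds the decrease of the energy in one step by the whole remaining gap, and on $|y|^{1/(1-\theta)}$ the residual has the much smaller order $t^{-\theta/(2\theta-1)}$. Moreover, gradient flows of analytic functions are very regular. In \cite{KMP}, Kurdyka, Mostowski and Parusi\'nski proved Thom's conjecture that their convergent trajectories have a limiting direction. A recent preprint of Ding \cite{Ding} shows that these trajectories do not oscillate. The spiralling example of Daniilidis, Haddou and Ley \cite{DHL} satisfies the \L ojasiewicz inequality but lies outside this class. Finally, Liu and Yin \cite{LY} wrote DYS, under additional regularity assumptions, as a variable metric gradient method for an envelope function.

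However, the matrix of that metric, which Liu and Yin note is symmetric for two operators, need not be symmetric for three. We show that its skew part decides whether \eqref{known} is attained.

\begin{algorithm}[ht]
\caption{Davis--Yin splitting}\label{alg}
Given $\gamma>0$ and $x^0\in\R^n$, compute for $t=0,1,2,\dots$
\begin{align*}
y^{t+1}&\in P_{\gamma F}(x^t),\\
z^{t+1}&\in P_{\gamma G}\big(2y^{t+1}-\gamma\nabla H(y^{t+1})-x^t\big),\\
x^{t+1}&=x^t+z^{t+1}-y^{t+1}.
\end{align*}
\end{algorithm}

Algorithm~\ref{alg} reduces to DRS if $H=0$ and to forward-backward splitting (FBS) if $F=0$. Our contributions are listed below. They hold for a range of step sizes that contains the range in \cite{BZ}, and for sequences converging to a point $y^*$ where $\Phi$ has KL exponent $\theta$.

1. We prove that \eqref{known} is sharp for every rational $\theta\in(\frac12,1)$. The smooth terms may be any semialgebraic functions with Lipschitz gradients that are $C^2$ near $y^*$ and whose Hessians at $y^*$ do not commute. Two convex quadratics in the plane suffice. The function $G$, which depends on the step size, is semialgebraic and has a Lipschitz gradient.

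2. We determine how often the residual can be large. Let $a$ be rational with $\frac1{4\theta-2}\le a<\frac\theta{2\theta-1}$. The number of indices $t\ge T$ at which $R_t$ has order at least $T^{-a}$ is $O(T^{2a-1/(2\theta-1)})$, and our construction attains this order.

3. We prove a converse. For semialgebraic data with commuting Hessians at $y^*$, the energy gap multiplied by $t^{1/(2\theta-1)}$ converges, and $O$ can be replaced by $o$ in \eqref{known}. Here $G$ may be nonsmooth and discontinuous. The conclusion also holds for DRS in the setting of \cite{LP}. The proof adapts the control function of \cite{KMP} to a splitting iteration.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\section{Notation and preliminaries}\label{sec:pre}
Let $f:\R^n\to(-\infty,\infty]$ be proper and closed. We write $f^*$ for its convex conjugate and $P_{\gamma f}(x)$ for the set of minimizers of $f+\frac1{2\gamma}\|\cdot-x\|^2$. A vector $v$ is a regular subgradient of $f$ at $x$ if $f(x')\ge f(x)+\ip v{x'-x}+o(\|x'-x\|)$. The limiting subdifferential $\partial f(x)$ consists of the limits of regular subgradients at points $x^k\to x$ with $f(x^k)\to f(x)$. In particular, $R_t=\dist(0,\partial\Phi(z^t))$.

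The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem and on the sequence, but not on the iteration index. We write $f\asymp g$ if $cg\le f\le Cg$.

\begin{definition}[KL exponent]
The function $f$ has KL exponent $\theta$ at $\bar x\in\operatorname{dom}f$ if there are $c,\eta>0$ such that $\dist(0,\partial f(x))\ge c(f(x)-f(\bar x))^\theta$ whenever $\|x-\bar x\|<\eta$ and $0<f(x)-f(\bar x)<\eta$.
\end{definition}

\begin{definition}[semialgebraic sets and functions]
A set is semialgebraic if it is a finite Boolean combination of sets given by polynomial inequalities. A function is semialgebraic if its graph over its domain is such a set.
\end{definition}

We use three standard facts; see \cite{BCR,DM}.
\begin{itemize}
\item[(S1)] Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. This covers infima, conjugates, subdifferentials and rational powers.
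\item[(S2)] Every point in the closure of a semialgebraic set is the limit of a semialgebraic curve in the set.
\item[(S3)] A semialgebraic function $f:(0,s_0)\to\R$ is given near $0$ by a convergent Puiseux series. Thus, if $f(s)=O(s^k)$, then $f(s)/s^k$ has a finite limit $\bar f$ and $f'(s)/s^{k-1}\to k\bar f$. If $f(s)\to0$, then $f(s)=O(s^\delta)$ for some $\delta>0$.
\end{itemize}

\section{Convergence analysis}\label{sec:main}
We work under the following conditions.

\begin{assumption}\label{ass}
There are constants $L,\beta\ge0$ and $l\in\R$ such that:
\begin{itemize}
\item[(a1)] $\nabla F$ is $L$-Lipschitz and $F+\frac l2\|\cdot\|^2$ is convex;
\item[(a2)] $G$ is proper and closed, and $P_{\gamma G}(x)\ne\emptyset$ for all $x$;
\item[(a3)] $\nabla H$ is $\beta$-Lipschitz;
\item[(a4)] $\lambda:=\frac12(1-\gamma L-\gamma\beta)-\gamma l-\gamma^2L(L+\beta)>0$.
\end{itemize}
\end{assumption}

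\begin{remark}\label{rem:step}
The step size condition in \cite{BZ} is
\[
\Lambda(\gamma):=\tfrac12\big(\tfrac1\gamma-l\big)-\beta-\big(\tfrac1\gamma+\tfrac\beta2\big)\big[2\gamma l-1+(1+\gamma L)^2\big]>0.
\]
It implies (a4), because $l\ge-L$ and
$\lambda-\gamma\Lambda(\gamma)=\frac32\gamma(L+l)+\frac12\gamma\beta(1+2\gamma l+\gamma^2L^2)\ge0$.
In turn, (a4) implies $\gamma(L+\beta)<1$, because $\lambda\le(\frac12+\gamma L)(1-\gamma L-\gamma\beta)$.
\end{remark}

After expanding the squares, the energy function of \cite{BZ} reads
\begin{equation}\label{energy}
\Theta_\gamma(x,y,z)=F(y)+G(z)+H(y)+\tfrac1\gamma\ip{x-y+\gamma\nabla H(y)}{z-y}-\tfrac1{2\gamma}\|z-y\|^2.
\end{equation}
For a sequence with $y^t\to y^*$ we put
\[
x^*:=y^*+\gamma\nabla F(y^*),\qquad q_t:=\Theta_\gamma(x^t,y^t,z^t)-\Phi(y^*).
\]
The abstract of \cite{BZ} places the KL hypothesis on $\Theta_\gamma$, as does \cite{LP}. The rate theorem in the arXiv text of \cite{BZ} is worded with an exponent for each of $F$, $G$ and $H$. Section~\ref{sec:hyp} shows that this wording is insufficient, so we use the first reading. It is equivalent to a condition on the objective; see \cite{YLP} for transfer results of this kind.

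\begin{lemma}\label{lem:KL}
Let Assumption~\ref{ass} hold, let $y^*\in\operatorname{dom}\Phi$ and let $\theta\in[\frac12,1)$. Then $\Theta_\gamma$ has KL exponent $\theta$ at $(x^*,y^*,y^*)$ if and only if $\Phi$ has KL exponent $\theta$ at $y^*$.
\end{lemma}

We first record the upper bounds to be matched. They follow from the argument of \cite{LP,BZ}.

\begin{theorem}[Upper bounds]\label{thm:up}
Let Assumption~\ref{ass} hold, let $y^t\to y^*$, and let $\Phi$ have KL exponent $\theta\in(\frac12,1)$ at $y^*$. Then
\begin{equation}\label{up}
0\le q_t\le Ct^{-\frac1{2\theta-1}},\qquad R_t^2\le C(q_t-q_{t+1}).
\end{equation}
Consequently \eqref{known} holds, and for all $T\ge1$ and $\delta>0$,
\begin{equation}\label{count}
\#\{t\ge T:R_t\ge\delta\}\le C\delta^{-2}T^{-\frac1{2\theta-1}}.
\end{equation}
\end{theorem}

By \eqref{count}, the bound $R_t\le KT^{-\theta/(2\theta-1)}$ fails for at most a fraction $C/K^2$ of the indices in $[T,2T]$. Our main result shows that the exceptional indices do occur, and as often as \eqref{count} allows.

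\begin{theorem}[Matching lower bounds]\label{thm:low}
Let $F$ and $H$ be semialgebraic and let (a1), (a3) and (a4) hold. Suppose that $F$ and $H$ are $C^2$ near a point $y^*$ and that
\[
\nabla^2F(y^*)\nabla^2H(y^*)\ne\nabla^2H(y^*)\nabla^2F(y^*).
\]
Let $\theta\in(\frac12,1)$ and $a\in[\frac1{4\theta-2},\frac\theta{2\theta-1})$ be rational. Then there are a semialgebraic function $G$ with Lipschitz gradient, satisfying (a2), and a nonempty open set $\Omega\subseteq\R^n$ with the following properties.
\begin{itemize}
\item[(i)] $\Phi$ is coercive, its only stationary point is $y^*$, and it has KL exponent $\theta$ there. From every initial point, $y^t\to y^*$.
\item[(ii)] For every $x^0\in\Omega$ there are $c,C>0$ such that, for all large $T$,
\[
\#\{t\in[T,CT]:R_t\ge cT^{-a}\}\ge c\,T^{2a-\frac1{2\theta-1}}.
\]
In particular, the choice $a=\frac1{4\theta-2}$ gives $\sup_{t\ge T}R_t\asymp T^{-1/(4\theta-2)}$.
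\item[(iii)] For every $x^0\in\Omega$, the directions $(y^t-y^*)/\|y^t-y^*\|$ do not converge.
\end{itemize}
If $n=2$, one can take $\Omega=\R^2\setminus\{x^*\}$.
\end{theorem}

\begin{remark}
The envelope in our construction is shaped like a spiral staircase. At distance $r$ from $y^*$ its height has order $r^p$, where $p=1/(1-\theta)$. For $a=\frac1{4\theta-2}$, it drops by a fixed fraction of this height across a single cusp of width $r^{p/2}$. A semialgebraic function cannot have infinitely many separate drops of this kind. One is enough, because the commutator makes the iterates wind around $y^*$ and cross the same cusp on every turn. A turn takes about $r^{2-p}$ iterations, and the residual in the cusp is about $r^{p/2}$.
\end{remark}

The next theorem shows that the commutator condition cannot be dropped.

\begin{theorem}[Improved rate in the commuting case]\label{thm:comm}
In the setting of Theorem~\ref{thm:up}, let $F$, $G$ and $H$ be semialgebraic. Suppose that one of the following conditions holds:
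\begin{itemize}
\item[(c1)] $F$ and $H$ are $C^2$ near $y^*$ and their Hessians at $y^*$ commute;
\item[(c2)] $F$ or $H$ is an affine function plus a real multiple, possibly zero, of $\|\cdot\|^2$.
\end{itemize}
Then $t^{1/(2\theta-1)}q_t$ converges to a limit in $[0,\infty)$, and $R_t=o(t^{-1/(4\theta-2)})$.
\end{theorem}

The two theorems together give a characterization.

\begin{corollary}\label{cor}
Let $F$ and $H$ be semialgebraic and $C^2$ near $y^*$, let (a1), (a3) and (a4) hold, and let $\theta\in(\frac12,1)$ be rational. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\nabla^2F(y^*)$ and $\nabla^2H(y^*)$ commute.
\item[(ii)] For every semialgebraic $G$ satisfying (a2) such that $\Phi$ has KL exponent $\theta$ at $y^*$, every sequence of Algorithm~\ref{alg} with $y^t\to y^*$ satisfies $R_t=o(t^{-1/(4\theta-2)})$.
\end{itemize}
\end{corollary}

\begin{remark}\label{rem:irr}
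Rationality of $\theta$ is necessary in Theorem~\ref{thm:low}. Suppose that a semialgebraic $\Phi$ has KL exponent $\theta$ at $y^*$. Consider the infimum of $\min\{1,\dist(0,\partial\Phi(z))\}$ over the points $z$ near $y^*$ with $\Phi(z)=\Phi(y^*)+s$, taken to be $1$ if there are none. By (S1) and (S3), it has order $s^{\theta'}$ for a rational $\theta'\le\theta$. An irrational exponent can therefore always be lowered.
\end{remark}

Lemma~\ref{lem:KL} and Theorem~\ref{thm:up} are proved in Appendix~\ref{appA}, Theorem~\ref{thm:low} in Appendix~\ref{appB}, and Theorem~\ref{thm:comm} in Appendix~\ref{appC}.

\section{Examples}\label{sec:ex}
\subsection{Two least squares terms}
In $\R^2$, take $F(y)=\frac12y_1^2$ and $H(y)=\frac14(y_1+y_2)^2$. Their Hessians do not commute, and (a4) holds with $L=\beta=1$ and $l=0$ for $\gamma<(\sqrt5-1)/4$. Apply Theorem~\ref{thm:low} with $y^*=0$, $\theta=\frac34$ and $a=1$. It gives a function $G$ such that, for every $x^0\ne0$,
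\[
\min_{t\le T}R_t=O(T^{-3/2})\qquad\text{but}\qquad\sup_{t\ge T}R_t\asymp T^{-1}.
\]
The residual first falls below a small tolerance $\delta$ within $O(\delta^{-2/3})$ iterations, yet it needs order $\delta^{-1}$ iterations to stay there.

Adding to $G$ the indicator function of a closed ball about $0$ does not change the sequences that start near $0$. It makes $G$ coercive and bounded below, with nonempty proximal sets for all step sizes. Thus the hypotheses of the boundedness theorem in \cite{BZ} do not improve the rate.

\subsection{Low rank matrix recovery and feasibility}
The matrix completion model of \cite{BZ} is semialgebraic, and its ridge term satisfies (c2). The feasibility model of \cite{LP} has $H=0$, so it also satisfies (c2), and it is semialgebraic when the two sets are. In both models, under the hypotheses of Theorem~\ref{thm:up}, no sequence attains \eqref{known}.

\subsection{The KL hypothesis must concern the sum}\label{sec:hyp}
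On $\R$, take $F(y)=H(y)=\frac12(y-1)^2$ and $G(y)=y^4-(y-1)^2$. Since $G'(y)=2(y+1)(2y^2-2y+1)$, each of the three functions has a single critical point, which is nondegenerate. Each therefore has KL exponent $\frac12$ everywhere. However, $\Phi(y)=y^4$, and for $\gamma<\frac12$ the iteration is
\[
(1-2\gamma)(y^t-z^t)=4\gamma(z^t)^3,\qquad(1+\gamma)(y^{t+1}-y^t)=z^t-y^t.
\]
If $y^1>0$, then $y^t\downarrow0$, and both $z^t/y^t$ and $y^{t+1}/y^t$ tend to $1$. Hence $R_t=4(z^t)^3$ satisfies $R_{t+1}/R_t\to1$. The linear rate associated with exponent $\frac12$ fails.

\section{Concluding remarks}\label{sec:end}
For rational $\theta\in(\frac12,1)$ and step sizes satisfying (a4), the exponent $1/(4\theta-2)$ is the exact last-iterate exponent of DYS on semialgebraic problems. When $F$ and $H$ are $C^2$ near the limit, it is attained for some $G$ exactly when their Hessians there do not commute. The lower bound is asymptotic. Its constants deteriorate as the commutator or the step size becomes small, and we do not claim that the large residuals are visible in floating point computations.

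We leave two questions open. One is whether $R_t=O(t^{-\theta/(2\theta-1)})$ holds in Theorem~\ref{thm:comm}. The other is the optimal exponent when all three functions are polynomials.

\appendix
\section{Proofs of Lemma~\ref{lem:KL} and Theorem~\ref{thm:up}}\label{appA}
We begin with a normalization that is used in all the appendices. Multiplying $F$, $G$ and $H$ by $\gamma$ reduces the step size to $1$ and multiplies $q_t$ and $R_t$ by $\gamma$. Moving an affine function from $F$ or $H$ to $G$ preserves $\Phi$, $y^t$ and $z^t$, and at most translates the variable $x$. We may therefore assume
\[
\gamma=1,\qquad y^*=0,\qquad F(0)=G(0)=H(0)=0,\qquad\nabla F(0)=\nabla H(0)=0.
\]
By Remark~\ref{rem:step}, $L+\beta<1$. Put
\[
h=\tfrac12\|\cdot\|^2-F-H,\qquad U=\nabla h,\qquad X=\Id+\nabla F,
\]
\[
D(z,y)=h(z)-h(y)-\ip{U(y)}{z-y}.
\]
The maps $U$ and $X$ are $2$-Lipschitz and strongly monotone, with moduli $1-L-\beta$ and $1-L$. They are thus bi-Lipschitz bijections of $\R^n$ that fix $0$, and $0\le D(z,y)\le\|z-y\|^2$. Expanding the inner product gives
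\begin{equation}\label{V}
V(y):=\ip{U(y)}{X(y)}\ge(1+L)(1-L-\beta)\|y\|^2.
\end{equation}

We use the envelope of \cite{LY,TP}, written in the variable $y$:
\begin{equation}\label{env}
\varphi(y):=\min_z\{\Phi(z)+D(z,y)\}=h^*(U(y))+\min_z\big\{G(z)+\tfrac12\|z\|^2-\ip{U(y)}z\big\}.
\end{equation}
The set of minimizers is $P_G(U(y))$. Since $x^{t-1}=X(y^t)$, Algorithm~\ref{alg} becomes
\begin{equation}\label{iter}
z^t\in P_G(U(y^t)),\qquad X(y^{t+1})=X(y^t)+z^t-y^t.
\end{equation}
The optimality condition in \eqref{env} is
\begin{equation}\label{opt}
U(y)-U(z)\in\partial\Phi(z)\qquad\text{for }z\in P_G(U(y)).
\end{equation}
Rearranging \eqref{energy} gives
\begin{equation}\label{energy2}
\Theta_1(x,y,z)=\Phi(z)+D(z,y)+\ip{x-z-\nabla F(y)}{z-y}.
\end{equation}
Along the iteration $x^t=z^t+\nabla F(y^t)$, so $q_t=\varphi(y^t)$.

\begin{lemma}\label{lem:desc}
For all $y,y',z\in\R^n$,
\[
D(z,y)-D(z,y')\ge\lambda\|y'-y\|^2+\ip{U(y')-U(y)}{z-y-X(y')+X(y)}.
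\]
In particular, if $z\in P_G(U(y))$ and $X(y^+)=X(y)+z-y$, then
\begin{equation}\label{desc}
\varphi(y)-\varphi(y^+)\ge\tfrac\lambda4\|y-z\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Let $e=y'-y$, $f_1=\nabla F(y')-\nabla F(y)$ and $f_2=\nabla H(y')-\nabla H(y)$. We have
\[
D(z,y)-D(z,y')=D(y',y)+\ip{U(y')-U(y)}{z-y'}
\]
and $z-y'=(z-y-X(y')+X(y))+f_1$. The first claim now follows from
\[
D(y',y)\ge\tfrac12(1-L-\beta)\|e\|^2,\qquad\ip{e-f_1-f_2}{f_1}\ge-(l+L^2+L\beta)\|e\|^2.
\]
For the second, take $y'=y^+$ and use $\varphi(y^+)\le\Phi(z)+D(z,y^+)$ and $\|y-z\|\le2\|y^+-y\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:KL}]
By the definition of the limiting subdifferential, it suffices to check each KL inequality on regular subgradients. Let $\zeta=(\zeta_x,\zeta_y,\zeta_z)$ be a regular subgradient of $\Theta_1$ at $(x,y,z)$. Varying one block at a time in \eqref{energy} yields
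\[
\zeta_x=z-y,\qquad\|\zeta_y-X(y)+x\|\le\beta\|z-y\|,\qquad\zeta_z\in\partial G(z)+x-z+\nabla H(y).
\]
Hence $\|z-y\|$, $\|x-z-\nabla F(y)\|$ and $\dist(0,\partial\Phi(z))$ are at most $C\|\zeta\|$. By \eqref{energy2}, the difference $\Theta_1(x,y,z)-\Phi(z)$ is continuous, vanishes at the origin, and is at most $C\|\zeta\|^2$. Suppose that $\Phi$ has exponent $\theta$. For $(x,y,z)$ near the origin with $\Theta_1(x,y,z)$ small and $\|\zeta\|\le1$, we get
\[
\Theta_1(x,y,z)\le C\|\zeta\|^{1/\theta}+C\|\zeta\|^2\le C\|\zeta\|^{1/\theta}.
\]
The case $\|\zeta\|>1$ is trivial.

Conversely, let $v$ be a regular subgradient of $\Phi$ at $z$. The last two terms in \eqref{energy2} vanish to second order at $(X(z),z,z)$. At that point $\Theta_1$ therefore has the value $\Phi(z)$ and the regular subgradient $(0,0,v)$. The KL inequality for $\Theta_1$ gives the one for $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
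Let $d_t=\|y^t-z^t\|$, which tends to $0$ by \eqref{iter}. We have $\Phi(z^t)\le q_t\le D(0,y^t)$, so lower semicontinuity and \eqref{desc} give $q_t\downarrow0$. By \eqref{opt}, $R_t\le2d_t$. With \eqref{desc}, this proves the second bound in \eqref{up}.

If some $q_t$ vanishes, then so do all later ones, so assume $q_t>0$. For large $t$ the KL inequality gives $q_t\le\Phi(z^t)+d_t^2\le Cd_t^{1/\theta}$. Thus $m_t:=d_t/q_t^\theta\ge c$. Convexity of $s\mapsto s^{1-2\theta}$ and \eqref{desc} yield
\begin{equation}\label{rec}
q_{t+1}^{1-2\theta}-q_t^{1-2\theta}\ge(2\theta-1)q_t^{-2\theta}(q_t-q_{t+1})\ge cm_t^2.
\end{equation}
Summation proves the first bound in \eqref{up}. Then $\sum_{t\ge T}R_t^2\le CT^{-1/(2\theta-1)}$, which implies \eqref{known} and \eqref{count}.
\end{proof}

For later use, concavity gives $q_t^{1-\theta}-q_{t+1}^{1-\theta}\ge cq_t^{-\theta}d_t^2\ge cd_t$ when $q_t>0$ and $t$ is large. Since $\|y^{t+1}-y^t\|\le Cd_t$, there is a constant $C_0$ such that
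\begin{equation}\label{length}
\|y^t\|\le C_0q_t^{1-\theta}\qquad\text{for all large }t.
\end{equation}
From now on $p:=1/(1-\theta)>2$, so that $2\theta-1=1-2/p$.

\section{Proof of Theorem~\ref{thm:low}}\label{appB}
Put $b=p-1-a(p-2)$. The assumptions on $\theta$ and $a$ say that $p$ and $b$ are rational and that $0<b\le p/2-1$. In polar coordinates $w=r(\cos\alpha,\sin\alpha)$ on $\R^2$, define
\[
\rho=\frac{r^p}{1+r^{p-2}},\qquad N=\sqrt{2-2\cos\alpha+r^{2b}},\qquad\sigma=-\frac{\sin\alpha}N,
\]
and
\begin{equation}\label{E}
E(w)=\rho\,(1+\kappa\sigma),\qquad E(0)=0.
\end{equation}

\begin{lemma}\label{lem:E}
Let $0<\kappa\le1/(2+b)$. Then $E$ is semialgebraic and has the following properties.
\begin{itemize}
\item[(i)] $\rho/2\le E\le2\rho$, and $\nabla E$ is globally Lipschitz.
\item[(ii)] For $r>0$, we have $\partial_rE\ge\rho/r$ and $r^{-1}\partial_\alpha E\le2\kappa\,\partial_rE$.
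\item[(iii)] There are $c_E,C_E>0$ such that $\frac12r^{p-1}\le\|\nabla E\|\le C_Er^{p-1-b}$ for $0<r\le1$. In the same range of $r$,
\[
\|\nabla E\|\le C_Er^{p-1}\ \text{ if }\cos\alpha\le0,\qquad\|\nabla E\|\ge c_Er^{p-1-b}\ \text{ if }|\alpha|\le r^b.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Since $(\cos\alpha,\sin\alpha)=w/\|w\|$, the function $E$ is semialgebraic. From $\sin^2\alpha\le2-2\cos\alpha$ we get $|\sigma|\le1$, and hence the bounds on $E$. With $\chi=r^{2b}/N^2\in(0,1]$, differentiation gives
\begin{equation}\label{sig}
r\partial_r\sigma=-b\sigma\chi,\qquad
\partial_\alpha\sigma=-\frac{\cos\alpha}N+\frac{\sin^2\alpha}{N^3}=\frac{(1-\cos\alpha)^2-r^{2b}\cos\alpha}{N^3}.
\end{equation}
Thus $|r\partial_r\sigma|\le b$ and $|\partial_\alpha\sigma|\le2/N$. Differentiating once more and using $|\sin\alpha|\le N$, we obtain
\[
|\partial_\alpha^2\sigma|\le1+6/N^2,\qquad r\partial_r\chi=2b\chi(1-\chi),\qquad|\partial_\alpha\chi|\le2/N.
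\]
Also $2\le r\rho'/\rho\le p$ and $|r^2\rho''|\le C\rho$. Since $N\ge r^b$, it follows that
\[
\|\nabla^2E\|\le C\rho r^{-2}(1+r^{-2b})\qquad(r>0).
\]
The right side is bounded, because $\rho\le\min\{r^p,r^2\}$ and $2b\le p-2$.

Next, $r\partial_rE\ge\rho(2-2\kappa-\kappa b)\ge\rho$. In \eqref{sig} we have $(1-\cos\alpha)^2/N^3\le\frac12$. The term $-r^{2b}\cos\alpha/N^3$ is positive only if $\cos\alpha<0$, and then it is at most $1/N\le1$. Hence $\partial_\alpha\sigma\le2$, which proves (ii).

For $r\le1$, these estimates give $\frac12r^{p-1}\le\|\nabla E\|\le Cr^{p-1}(1+1/N)$. This proves all but the last bound in (iii). It also shows that $\nabla E\to0$ at the origin, which together with the Hessian bound completes (i). Finally, if $|\alpha|\le r^b\le1$, then $1-\cos\alpha\le r^{2b}/2$. The last numerator in \eqref{sig} is then at most $-r^{2b}/4$, and $N^2\le2r^{2b}$. Thus $\partial_\alpha\sigma\le-cr^{-b}$.
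\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We normalize $\gamma$, $y^*$, $F$ and $H$ as in Appendix~\ref{appA}.

\medskip\noindent\textbf{Step 1: coordinates.}
Let $A=\nabla^2F(0)$ and $B=\nabla^2H(0)$. The map $\Gamma=U\circ X^{-1}$ is $C^1$ near $0$, with derivative $M=(I-A-B)(I+A)^{-1}$ at $0$. By \eqref{V}, the symmetric part of $M$ is positive definite. The matrix $M$ is not symmetric, since its two symmetric factors do not commute. Reduce the symmetric part to $I$ by a congruence, and then put the skew part in real normal form. This gives an invertible $Q$ with
\[
QMQ^\top=I+S,\qquad S=\begin{pmatrix}-\omega J&0\\0&S'\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
\]
where $\omega>0$ and $S'$ is skew-symmetric. We write $\xi=(w,v)\in\R^2\times\R^{n-2}$. If $n=2$, all terms and conditions involving $v$ or $S'$ are omitted.

\medskip\noindent\textbf{Step 2: the function $G$.}
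Set $\kappa=\min\{1/(2+b),\omega/8\}$ and $\nu=\min\{1,\omega/2\}$. Let $\ell$ be a Lipschitz constant of $\nabla E$, and define
\[
\cE(w,v)=\eps E(w)+\tfrac\mu2\|v\|^2.
\]
Choose first $\mu\in(0,1)$ and then $\eps>0$ so small that $u\mapsto Q^\top\nabla\cE(Qu)$ is $\frac{1-L}4$-Lipschitz and
\begin{equation}\label{small}
\|I-\mu(I+S')\|\le1-\tfrac\mu2,\qquad(2+\omega)\ell\eps\le\tfrac\mu4,\qquad(3+\omega)C_E\eps\le\tfrac18.
\end{equation}
The first inequality holds for small $\mu$, because the square of its left side is $(1-\mu)^2+\mu^2\|S'\|^2$.

The function $h^*$ is $\frac12$-strongly convex and has the Lipschitz gradient $U^{-1}$. Hence $\psi(u):=h^*(u)-\cE(Qu)$ is strongly convex with Lipschitz gradient, and $\psi(0)=0$, $\nabla\psi(0)=0$. We define
\[
G:=\psi^*-\tfrac12\|\cdot\|^2.
\]
This function is semialgebraic, has a Lipschitz gradient, and satisfies $G(0)=0$ and $P_G=\nabla\psi$. For $\xi=QU(y)$ and $z=P_G(U(y))$, formula \eqref{env} gives
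\begin{equation}\label{design}
\varphi(y)=\cE(\xi),\qquad y-z=Q^\top\nabla\cE(\xi).
\end{equation}

The map $\xi\mapsto z=\nabla\psi(Q^{-1}\xi)$ is a homeomorphism of $\R^n$ that fixes $0$. By \eqref{env}, \eqref{opt} and \eqref{design},
\begin{equation}\label{transfer}
\Phi(z)\le\cE(\xi),\qquad\|\nabla\Phi(z)\|=\|U(y)-U(z)\|\asymp\|\nabla\cE(\xi)\|.
\end{equation}
By Lemma~\ref{lem:E}, $\cE$ is coercive and positive away from $0$, and $0$ is its only critical point. Moreover $\cE^\theta\le C\|\nabla\cE\|$ near $0$, since $p\theta=p-1$ and $2\theta>1$. Thus $0$ is the only stationary point of $\Phi$, and $\Phi$ has KL exponent $\theta$ there. Also $\Phi\ge\varphi$ is coercive.

Along any sequence of the algorithm, put $\xi^t=QU(y^t)=(w^t,v^t)$. By \eqref{desc} and \eqref{design}, $\cE(\xi^t)$ is nonincreasing and $\nabla\cE(\xi^t)\to0$. Hence $\xi^t\to0$, which proves (i).

\medskip\noindent\textbf{Step 3: an invariant region.}
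We have $\xi^t=Q\Gamma(x^{t-1})$ and $x^t-x^{t-1}=-Q^\top\nabla\cE(\xi^t)$. Since $\Gamma'$ is continuous at $0$, there is $\eta>0$ such that $\cE(\xi^t)<\eta$ implies
\begin{equation}\label{dyn}
\xi^{t+1}-\xi^t=-(I+S)\nabla\cE(\xi^t)+e^t,\qquad\|e^t\|\le\tfrac\nu8\|\nabla\cE(\xi^t)\|.
\end{equation}
Let
\[
\mathcal O=\{(w,v):\ \cE(w,v)<\eta,\ \ w\ne0,\ \ \mu\|v\|\le\eps\|\nabla E(w)\|\},
\]
and write $g^t=\eps\nabla E(w^t)$. If $\xi^t\in\mathcal O$, then $\|e^t\|\le\frac\nu4\|g^t\|$, and so
\begin{equation}\label{steplen}
\|w^{t+1}-w^t\|\le(2+\omega)\|g^t\|.
\end{equation}
The first two inequalities in \eqref{small} now give
\[
\mu\|v^{t+1}\|\le(1-\tfrac\mu2)\|g^t\|+\tfrac\mu4\|g^t\|=(1-\tfrac\mu4)\|g^t\|\le\|g^{t+1}\|.
\]
In particular $w^{t+1}\ne0$, and $\xi^{t+1}\in\mathcal O$. We take for $\Omega$ the preimage under $Q\Gamma$ of the interior of $\mathcal O$. It is nonempty, since that interior contains $(w,0)$ for all small $w\ne0$.

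If $n=2$, then $\mathcal O$ is a punctured neighborhood of $0$. As $\Gamma$ is $\frac2{1-L}$-Lipschitz, the choice of $\eps$ gives $\|x^t-x^{t-1}\|\le\frac12\|x^{t-1}\|$ for all $t$. A sequence with $x^0\ne0$ therefore never reaches $0$, and it enters $\mathcal O$. So in this case we may take $\Omega=\R^2\setminus\{0\}$.

\medskip\noindent\textbf{Step 4: the iterates wind around the origin.}
Let $\xi^t\in\mathcal O$ and $r_t=\|w^t\|$. Denote the radial and angular components of $g^t$ by $g_r$ and $g_\alpha$. Lemma~\ref{lem:E}(ii) gives $g_r>0$ and $-g_\alpha\ge|g_\alpha|-4\kappa g_r$. The angular component of $-(I-\omega J)g^t$ is therefore
\[
-g_\alpha+\omega g_r\ge|g_\alpha|+\tfrac\omega2g_r\ge\nu\|g^t\|.
\]
Identify $\R^2$ with $\mathbb C$ and write $w^{t+1}/w^t=1+\zeta_t$. By \eqref{dyn} and \eqref{steplen},
\[
\operatorname{Im}\zeta_t\ge\tfrac{3\nu}4\,\|g^t\|/r_t,\qquad|\zeta_t|\le(2+\omega)\|g^t\|/r_t.
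\]
Also $\|g^t\|/r_t\le\eps C_Er_t^{p-2-b}\to0$, because $p-2-b\ge b>0$. For large $t$, choose the arguments $\alpha_t$ of $w^t$ so that $\alpha_{t+1}-\alpha_t=\operatorname{Im}\log(1+\zeta_t)$. Since $\log(1+\zeta)=\zeta+O(|\zeta|^2)$, there is $t_*$ such that for $t\ge t_*$,
\begin{equation}\label{angle}
\frac\nu2\frac{\|g^t\|}{r_t}\le\alpha_{t+1}-\alpha_t\le(3+\omega)\frac{\|g^t\|}{r_t},\qquad
\Big|\log\frac{r_{t+1}}{r_t}\Big|\le C(\alpha_{t+1}-\alpha_t).
\end{equation}
Since $r_t\to0$, the last inequality forces $\alpha_t\to\infty$. The increments of $\alpha_t$ tend to $0$, so $w^t/r_t$ has no limit. As $\|v^t\|\le\|g^t\|/\mu=o(r_t)$, neither has $\xi^t/\|\xi^t\|$. The map $QU$ has an invertible derivative at $0$, so (iii) follows.

\medskip\noindent\textbf{Step 5: the duration of a turn.}
For large $j$, let $t_j$ be the first index $t\ge t_*$ with $\alpha_t\ge2\pi j$, and put $s_j=r_{t_j}$. By \eqref{angle}, $r_t\asymp s_j$ for $t_{j-1}\le t\le t_{j+1}$, uniformly in $j$. By Lemma~\ref{lem:E}(iii), each step in this range increases the angle by at least $cs_j^{p-2}$. Hence $t_{j+1}-t_j\le Cs_j^{2-p}$.

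The steps with $t_{j-1}\le t<t_j$ and $\cos\alpha_t\le0$ cover an angle of at least $\pi/2$, and each covers at most $Cs_j^{p-2}$. Hence $t_j\ge cs_j^{2-p}$. On the other hand, Theorem~\ref{thm:up} gives $s_j^p\le Cq_{t_j}\le Ct_j^{-p/(p-2)}$. Altogether,
\begin{equation}\label{turn}
s_j\asymp t_j^{-1/(p-2)},\qquad t_{j+1}\le Ct_j.
\end{equation}

\medskip\noindent\textbf{Step 6: the iterates land in the cusp.}
Let $n_j\ge0$ be the number of indices $t\ge t_j$ with $\alpha_t\le2\pi j+\frac12s_j^b$. For $t_j-1\le t<t_j+n_j$, the difference $\alpha_t-\alpha_{t_j}$ tends to $0$ uniformly as $j\to\infty$. By \eqref{angle}, $r_t/s_j\to1$ uniformly in the same range. So, by \eqref{small} and \eqref{angle}, each of these $n_j+1$ steps increases the angle by at most
\[
\tfrac18r_t^{p-2-b}\le\tfrac14s_j^{p-2-b}.
\]
Together they lead from an angle below $2\pi j$ to an angle above $2\pi j+\frac12s_j^b$. Therefore $n_j+1\ge2s_j^{-(p-2-2b)}$. Since $s_j^{-(p-2-2b)}\ge1$, we conclude that
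\[
n_j\ge s_j^{-(p-2-2b)}.
\]
The $n_j$ counted indices lie in $[t_j,t_{j+1})$ and satisfy $0\le\alpha_t-2\pi j\le r_t^b$. At each of them, Lemma~\ref{lem:E}(iii) and \eqref{transfer} give $R_t\ge cs_j^{p-1-b}$.

Given a large $T$, take the first $j$ with $t_j\ge T$. By \eqref{turn}, $t_{j+1}\le CT$ and $s_j\asymp T^{-1/(p-2)}$. The counting bound in (ii) follows, because
\[
\frac{p-1-b}{p-2}=a,\qquad\frac{p-2-2b}{p-2}=2a-\frac1{2\theta-1}.
\]
The last assertion of (ii) follows from this bound and \eqref{known}.
\end{proof}

\section{Proof of Theorem~\ref{thm:comm}}\label{appC}
If $\theta$ is irrational, then Remark~\ref{rem:irr} and Theorem~\ref{thm:up} prove the theorem, with limit $0$. The theorem is also immediate if some $q_t$ vanishes. We therefore assume that $p$ is rational and that $q_t>0$ for all $t$.

For gradient flows, \cite{KMP} studies the ratio of the function value to a power of the distance to the limit. We follow this idea, with the function $V$ of \eqref{V} in place of the squared distance. Let $\cS$ be the set of triples $(y,z,y^+)$ such that, with $q=\varphi(y)$ and $q^+=\varphi(y^+)$,
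\begin{gather*}
z\in P_G(U(y)),\qquad X(y^+)=X(y)+z-y,\qquad z\ne y,\\
0<q^+<q\le1,\qquad\|y\|\le C_0q^{1/p}.
\end{gather*}
This set is bounded and semialgebraic. By \eqref{length} and the bound $m_t\ge c$, it contains $(y^t,z^t,y^{t+1})$ for all large $t$. On $\cS$ we write $V=V(y)$, $V^+=V(y^+)$, $d=\|y-z\|$ and
\[
W=\frac V{q^{2/p}},\qquad W^+=\frac{V^+}{(q^+)^{2/p}},\qquad m=\frac d{q^\theta},\qquad\tau=\frac{q-q^+}q.
\]
The function $W$ is bounded on $\cS$. We have $|V^+-V|\le C(\|y\|+d)d$, and $d\le Cq^{1/2}$ by \eqref{desc}. Hence, uniformly on $\cS$,
\begin{equation}\label{crude}
|V^+-V|\le Cq^{1/p}d=Cmq,\qquad\tau\ge cm^2q^{1-2/p}.
\end{equation}
These bounds suffice when $m$ is large. The next lemma gives exact constants when $m$ is bounded. It is the only place where (c1) or (c2) is used.

\begin{lemma}\label{lem:curve}
Fix $K>0$. As $q\to0$ in $\cS\cap\{m\le K\}$,
\[
\liminf W>0,\qquad\frac{V^+-V}q\to-2p,\qquad\liminf\frac{V(q-q^+)}{q^2}\ge p^2.
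\]
\end{lemma}
\begin{proof}
Let $f$ be one of these three quantities. Apply (S2) to the bounded set of points $(y,z,y^+,q,f/(1+|f|))$. It shows that every cluster value of $f$ as $q\to0$ is a limit along a semialgebraic curve. It therefore suffices to prove the claims along such a curve $s\mapsto(y,z,y^+)(s)$, parametrized so that $q=s^p$.

Put $\eps=s^{p-1}$. Then $y=O(s)$, while $y-z$ and $y^+-y$ are $O(\eps)$. By (S3), the following limits exist as $s\downarrow0$:
\[
\frac ys\to\bar y,\qquad\frac{U(y)}s\to\bar u,\qquad\frac{X(y)}s\to\bar x,\qquad\frac{y-z}\eps\to\bar d,\qquad\frac{U(y^+)-U(y)}\eps\to\bar w.
\]
Moreover, the derivatives of $y$, $y^+$, $U(y)$ and $X(y)$ with respect to $s$ tend to $\bar y$, $\bar y$, $\bar u$ and $\bar x$.

For fixed $s$, the function $s'\mapsto\Phi(z(s))+D(z(s),y(s'))-(s')^p$ is nonnegative and vanishes at $s'=s$. Its derivative there is zero, which means that $\ip{\frac d{ds}U(y)}{y-z}=ps^{p-1}$. Hence
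\begin{equation}\label{euler}
\ip{\bar u}{\bar d}=p.
\end{equation}
In particular $\bar u\ne0$, so $\bar y\ne0$. By \eqref{V}, $W\to W_0:=\ip{\bar u}{\bar x}>0$. This is the first claim.

For Lipschitz semialgebraic maps $f_1,f_2:\R^n\to\R^n$ that vanish at $0$, define
\[
[f_1,f_2]=\lim_{s\downarrow0}\frac{\ip{f_1(y)}{f_2(y^+)-f_2(y)}-\ip{f_2(y)}{f_1(y^+)-f_1(y)}}{s\eps}.
\]
The limit exists by (S3), and the bracket is bilinear and antisymmetric. The function $F(y^+)-F(y)-\ip{\nabla F(y)}{y^+-y}$ of $s$ is $O(\eps^2)$. By (S3), its derivative is $O(\eps^2/s)=o(\eps)$. That derivative equals
\[
\ip{\nabla F(y^+)-\nabla F(y)}{\tfrac d{ds}y^+}-\ip{\tfrac d{ds}\nabla F(y)}{y^+-y}.
\]
Dividing by $\eps$ and using (S3) gives $[\Id,\nabla F]=0$. In the same way, $[\Id,\nabla H]=0$.

We claim that also $[\nabla F,\nabla H]=0$. Under (c2), one of these maps is a multiple of $\Id$, so this has just been shown. Under (c1), let $A$ and $B$ be the two Hessians at $0$, and let $e=\lim(y^+-y)/\eps$. The bracket is then $\ip{A\bar y}{Be}-\ip{B\bar y}{Ae}=0$.

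By bilinearity, $[X,U]=0$. Since $X(y^+)-X(y)=z-y$, this and \eqref{euler} give
\begin{equation}\label{sym}
\ip{\bar x}{\bar w}=-\ip{\bar u}{\bar d}=-p.
\end{equation}
As $q=s\eps$, we obtain $(V^+-V)/q\to\ip{\bar x}{\bar w}-\ip{\bar u}{\bar d}=-2p$. This is the second claim.

For the third, we compare $y^+$ with another point of the curve. Let $k=p/W_0$, $s'=s-k\eps$, $y'=y(s')$ and $z'=z(s')$. By \eqref{env} and Lemma~\ref{lem:desc},
\begin{align*}
q^+&\le\Phi(z')+D(z',y^+)=(s')^p-D(z',y')+D(z',y^+)\\
&\le(s')^p-\ip{U(y^+)-U(y')}{z'-y'-X(y^+)+X(y')}.
\end{align*}
Since $s'/s\to1$, we have $(z'-y')/\eps\to-\bar d$ and $(s^p-(s')^p)/\eps^2\to pk$. The convergence of the derivatives gives
\[
\frac{U(y^+)-U(y')}\eps\to\bar w+k\bar u,\qquad\frac{X(y^+)-X(y')}\eps\to-\bar d+k\bar x.
\]
Using \eqref{sym}, we conclude that
\[
\liminf\frac{q-q^+}{\eps^2}\ge pk-k\ip{\bar w+k\bar u}{\bar x}=2pk-k^2W_0=\frac{p^2}{W_0}.
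\]
The claim follows, because $V(q-q^+)/q^2=W(q-q^+)/\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
We first show that $W$ converges along the sequence. Since $(1-\tau)^{-2/p}\ge1+2\tau/p$ and $V^+\ge0$, we have on $\cS$
\begin{equation}\label{dW}
\frac{W^+-W}\tau\ge\frac2pW+\Big(1+\frac{2\tau}p\Big)\frac{V^+-V}{\tau q^{2/p}}\ge\frac2pW-\frac{C_1}m.
\end{equation}
The second inequality, with a constant $C_1$, comes from \eqref{crude}. The middle expression equals
\[
W\Big(\frac2p+\frac{(V^+-V)/q}{V(q-q^+)/q^2}\Big)+\frac2p\,\frac{V^+-V}{q^{2/p}}.
\]
By Lemma~\ref{lem:curve}, its lower limit as $q\to0$ on $\{m\le K\}$ is nonnegative. On $\{m>K\}$ it is at least $-C_1/K$. Since $K$ is arbitrary, the semialgebraic function
\[
s\longmapsto\sup\big(\{0\}\cup\{(W-W^+)/\tau:\ (y,z,y^+)\in\cS,\ q=s\}\big)
\]
tends to $0$ with $s$. By (S3), it is $O(s^\delta)$ for some $\delta\in(0,1]$.

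Let a subscript $t$ denote evaluation at $(y^t,z^t,y^{t+1})$. For large $t$, concavity of $s\mapsto s^\delta$ gives
\[
W_{t+1}-W_t\ge-Cq_t^{\delta-1}(q_t-q_{t+1})\ge-\frac C\delta\big(q_t^\delta-q_{t+1}^\delta\big).
\]
The decreases of the bounded sequence $W_t$ are thus summable. Hence $\sum_t|W_{t+1}-W_t|<\infty$, and $W_t\to W_\infty\ge0$. We now prove that
\begin{equation}\label{limit}
t\,q_t^{2\theta-1}\to\frac{W_\infty}{p(p-2)}.
\end{equation}

\textbf{Case 1:} $W_\infty=0$. By the first claim of Lemma~\ref{lem:curve}, $m_t\to\infty$. Then \eqref{rec} gives $q_t^{1-2\theta}/t\to\infty$, which is \eqref{limit}.

\textbf{Case 2:} $W_\infty>0$. Fix $K\ge1$ with $C_1/K\le W_\infty/(2p)$. By \eqref{dW}, $W_{t+1}-W_t\ge W_\infty\tau_t/p$ for all large $t$ with $m_t>K$. Therefore
\begin{equation}\label{fast}
\sum_{t:\,m_t>K}\tau_t<\infty.
\end{equation}
Put $Z_t=V_t^{1-p/2}=W_t^{1-p/2}q_t^{1-2\theta}$ and $c_*=p(p-2)W_\infty^{-p/2}$. By \eqref{crude}, $|V_{t+1}-V_t|/V_t\le Cq_t^{1/2-1/p}\to0$. The mean value theorem then gives
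\[
Z_{t+1}-Z_t=(1+o(1))\Big(1-\frac p2\Big)W_\infty^{-p/2}\,\frac{V_{t+1}-V_t}{q_t}.
\]
If $m_t\le K$, the right side is $c_*+o(1)$ by Lemma~\ref{lem:curve}. If $m_t>K$, then \eqref{crude} gives $|Z_{t+1}-Z_t-c_*|\le Cm_t^2\le C\tau_tZ_t$. In view of \eqref{fast}, we can write
\[
Z_{t+1}=(1+\eta_t)Z_t+c_*+o(1),\qquad\sum_t|\eta_t|<\infty.
\]
For a large $t_0$, the products $\Pi_t=\prod_{i=t_0}^{t-1}(1+\eta_i)$ converge to some $\Pi_\infty>0$. The increments of $Z_t/\Pi_t$ tend to $c_*/\Pi_\infty$. Hence $Z_t/t\to c_*$, which is \eqref{limit}.

In both cases $t^{1/(2\theta-1)}q_t$ has a finite limit. It follows that $q_t-q_{t+1}=o(t^{-1/(2\theta-1)})$, and \eqref{up} gives $R_t=o(t^{-1/(4\theta-2)})$.
\end{proof}

\end{document}
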